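\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Sel}{\mathsf{S}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Multiple Passes Are Necessary: Lower Bounds for Least Squares\\ with Data Reuse and Random Access}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On hard least-squares problems, stochastic gradient descent reaches its best statistical rate only after a number of passes that grows with the sample size. We show that limited memory alone can force this behavior. In dimension $d$ and with condition number $\kappa$, every algorithm with $d^2/\mathrm{poly}(\kappa,\log d)$ bits of memory must read $\Omega(d\sqrt\kappa/\log\kappa)$ observations, counted with repetition, to find a linear predictor that improves on zero by one percent. The bound holds under two kinds of adaptive random access: exact access to small blocks of i.i.d.\ observations, which includes any number of sequential passes, and access to single observations through a small read noise. Accelerated gradient methods match it up to logarithmic factors. As a consequence, whenever the source and capacity exponents satisfy $2r+1/\alpha<1/2$, there is a class of hard problems on which every algorithm with $d^{2-\varepsilon}$ bits needs polynomially many sequential passes to match multi-pass stochastic gradient descent.
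\end{abstract}

\section{Introduction}

Large linear models are fitted by methods that store a few vectors and go over the data many times. Pillaud-Vivien, Rudi and Bach~\cite{prb} explained why the repetition helps stochastic gradient descent (SGD). Suppose that the eigenvalues of the covariance matrix decay as $m^{-\alpha}$ and that the optimal predictor has regularity $r$. On \emph{hard problems}, where $2r+1/\alpha<1$, one pass of averaged SGD over $n$ observations gives the rate $n^{-2r}$. Under an additional condition on the features, polynomially many passes give the better rate $n^{-2r\alpha/(2r\alpha+1)}$.

This compares SGD with itself, and leaves open whether the passes are really needed. An algorithm that can store a $d\times d$ matrix needs only one. An algorithm that cannot might still use momentum, sketches or a learned preconditioner, and it might choose which observations to read again. To rule these out, one needs a lower bound for all algorithms with limited memory which remains valid when data are reused in an order chosen by the algorithm.

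The main contribution of this paper is such a bound. If $\kappa$ is the condition number and the memory is $d^2/\mathrm{poly}(\kappa,\log d)$ bits, then $\Omega(d\sqrt\kappa/\log\kappa)$ reads are necessary in each of the following settings.
\begin{itemize}
\item[(a)] The observations are i.i.d., arbitrarily numerous, and read exactly. They are stored in blocks, which the algorithm visits in any adaptive order and as often as it likes. For an algorithm that stores a few vectors, blocks of $\mathrm{poly}(\kappa,\log d)$ observations are allowed.
\item[(b)] The algorithm reads single observations in any adaptive order, and each read is perturbed by a small independent noise, of size $\kappa^{-100}$ for instance. This includes sampling with replacement, reshuffling, importance sampling and greedy selection.
\end{itemize}
To our knowledge, these are the first polynomial tradeoffs between reads and superlinear memory for least squares under either kind of random access. Applied to the classes of~\cite{prb}, the first bound shows that on part of the hard region the number of passes must grow polynomially with $n$, whatever the update rule.

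\section{Least-squares regression with limited memory}

For a distribution of $(x,y)\in\R^d\times\R$, let $F(\theta)=\E(y-\langle\theta,x\rangle)^2$, let $\theta_*$ be its minimizer, and let $\Sigma=\E xx^\top$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $P_V$ for the orthogonal projector on $V$. Unless stated otherwise, $C$ and $c$ are positive universal constants.

\subsection{Main assumptions}

The only restriction on computation concerns memory.
\begin{itemize}
\item[\textbf{(A1)}] \emph{The algorithm has a state of $S$ bits. After each read, the new state is an arbitrary measurable function of the old state, the observation, the time and a random seed. The choice of what to read next and the output $\hat\theta\in\R^d$ are functions of the state, the time and the seed.}
\end{itemize}
The seed is not charged to the memory. We consider two ways of accessing the data.
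\begin{itemize}
\item[\textbf{(A2)}] \emph{Block access. There are $n$ i.i.d.\ observations. Their indices are divided in advance into lists, called blocks: either a single block, or blocks of length at least $b$. The algorithm repeatedly chooses a block and reads it through.}
\item[\textbf{(A3)}] \emph{Noisy access. There is a fixed data set $(x_i,y_i)$. The algorithm repeatedly chooses an index $i$ and receives $(x_i+\eta z/\sqrt d,\,y_i)$, with a fresh $z\sim\mathcal N(0,I_d)$.}
\end{itemize}
In both cases $t$ denotes a bound on the number of reads, counted with repetition. An algorithm with $p$ sequential passes is the case of a single block, with $t=np$.

Let $\mathcal D(d,\kappa)$ be the set of distributions such that $\kappa^{-1}I\preccurlyeq\Sigma\preccurlyeq I$, $F(\theta_*)\le0.01$, and almost surely
\[
y\in\{-1,1\},\qquad \|\Sigma^{-1/2}x\|^2\le16d,\qquad |y-\langle\theta_*,x\rangle|\le3\log d .
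\]
For these distributions $F(0)=1$. They are statistically easy, since ordinary least squares succeeds with $d\,\mathrm{polylog}(d)$ observations whatever the value of $\kappa$.

\subsection{Related work}

\textbf{Multiple passes.} Single-pass rates under source and capacity conditions were obtained in~\cite{db}, and multi-pass rates in~\cite{lr,prb}. More recent work derives scaling laws for SGD with repeated data~\cite{lwb,yan}. All these results concern specific algorithms.

\textbf{Oracle lower bounds.} Bounds of order $\sqrt\kappa$ are classical for gradient oracles~\cite{ny} and for finite sums~\cite{ws}. They are also known for randomized algorithms that use matrix-vector products~\cite{bhsw,dem,shamir}, and our hard instance is of the type used there. They do not apply to an algorithm that sees the observations, because $d$ reads then determine the whole linear system.

\textbf{Memory lower bounds.} After the work of Raz on parities~\cite{raz}, Sharan, Sidford and Valiant~\cite{ssv} proved that one-pass isotropic regression to accuracy $\epsilon$ with subquadratic memory needs $\Omega(d\log\log(1/\epsilon))$ observations. This was recently improved to $\Omega(d\log(1/\epsilon))$~\cite{oai}. Dagan, Kur and Shamir~\cite{dks} proved a quadratic memory bound for one pass over $d$ equations, and Marsden et al.~\cite{mssv} obtained tradeoffs for non-smooth convex optimization.

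Two questions were raised in~\cite{ssv}. The first is a conjecture that one-pass algorithms with subquadratic memory need $d\cdot\mathrm{poly}(\kappa)$ observations. It is stated for Gaussian inputs and parameter error. Theorem~\ref{thm:block} proves an analogue for bounded inputs and prediction error, with memory $d^2/\mathrm{poly}(\kappa,\log d)$ and with reuse allowed. The second asks for any tradeoff when stored observations can be downloaded at will. Theorems~\ref{thm:block} and~\ref{thm:noisy} answer it for downloads of blocks and for noisy downloads.

\section{Lower bounds with reuse and random access}

Our main results are the following (the proofs are in the Appendix).

\begin{thm}[Block access]\label{thm:block}
There are constants $C,c$ with the following property. Let $\kappa\ge C$, $d\ge3$, $\Lambda=(\kappa\log d)^C$, and
\[
d\le S\le d^2/\Lambda^2,\qquad b\ge\Lambda S/d,\qquad t\le c\,d\sqrt\kappa/\log\kappa .
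\]
For every $n$ and every algorithm satisfying (A1) and (A2), there is a distribution in $\mathcal D(d,\kappa)$ for which $F(\hat\theta)\ge0.99$ with probability at least $0.9$.
\end{thm}

\begin{thm}[Noisy access]\label{thm:noisy}
There are constants $C,c$ with the following property. Let $\kappa\ge C$, $d\ge3$, $\eta\in(0,1]$, $\Lambda=(\eta^{-1}\kappa\log d)^C$, and
\[
d\le S\le d^2/\Lambda^2,\qquad t\le c\,d\sqrt\kappa/\log\kappa .
\]
For every algorithm satisfying (A1) and (A3), there is a data set of $d$ observations, with input matrix $X$ and unit label vector $y$, such that $\|X\|\le4$, the condition number of $X^\top X$ is at most $\kappa$, and $\|X\hat\theta-y\|^2\ge0.99$ with probability at least $0.9$.
\end{thm}

\paragraph{Sketch of proof.} The observations are noisy rows of $I-\gamma A$, where $A$ is a random rotation and $1-\gamma=1/L\approx\kappa^{-1/2}$. A useful predictor must be correlated with $A^qu$, for a given vector $u$ and $q$ of order $L$. We cut the run into batches of reads and record the state after each batch. The likelihood of this record is a product over batches. Thanks to the noise, which in Theorem~\ref{thm:block} is part of the distribution, each factor is a smooth function of the rows in its batch.

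Limited memory bounds the Frobenius norm of the gradient of the log-likelihood, but we need to bound its operator norm. We obtain this by revealing more information. Each batch announces the few combinations of its own rows to which it is sensitive. The directions to which many batches are sensitive are then found by inspecting a random sample of batches. Once $A$ is revealed on these directions, its posterior is close, in operator norm, to a uniform rotation of the complement. It follows that reading a small constant fraction of the rows advances the algorithm by only $O(\log L)$ steps along $u,Au,A^2u,\dots$

The plan of revealing information until the rest looks random comes from lifting theorems in communication complexity~\cite{gpw}. Decomposing a measure through the drift of a conditioned Brownian motion is an idea of Eldan~\cite{eldan}, and our sampling step is close to~\cite{cohen}. The new ingredients are the iterated announcement of Lemma~\ref{lem:step}, which removes more sensitivity than it creates, and the sampling of batches, which makes the argument independent of the access pattern.

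\paragraph{Tightness.} The theorems have the following consequences.
\begin{itemize}
\item Theorem~\ref{thm:block} is tight up to logarithmic factors. On $\mathcal D(d,\kappa)$, accelerated SGD~\cite{jain} succeeds with $\tilde O(d\sqrt\kappa)$ fresh observations, and accelerated gradient descent succeeds with $\tilde O(\sqrt\kappa)$ passes over $\tilde O(d)$ observations. Both store $O(1)$ vectors. In the worst case, adaptive selection and memory up to $d^2/\Lambda^2$ therefore gain only logarithmic factors.
\item The noise in Theorem~\ref{thm:noisy} is not an obstacle by itself. Reading each row once perturbs $X$ by $O(\eta)$ in operator norm. For our instances and $\eta\le c\kappa^{-1/2}$, an algorithm with $O(d^2\log d)$ bits thus succeeds after $d$ reads.
\item For $S=d^{2-\varepsilon}$, we may take $\kappa$ and $1/\eta$ to be small powers of $d$. Both lower bounds are then $d^{1+\Omega(\varepsilon)}$.
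\end{itemize}

\section{Application to hard learning problems}

\subsection{A lower bound under source and capacity conditions}

Let $\mathcal P_d(\alpha,r,\mu)$ be the set of distributions on $\R^d\times\R$ that satisfy the assumptions of~\cite{prb} with all constants equal to one. That is, $\|x\|$, $|y|$ and $|y-\langle\theta_*,x\rangle|$ are almost surely at most $1$, and
\[
\tr\Sigma^{1/\alpha}\le1,\qquad\|\Sigma^{1/2-r}\theta_*\|\le1,\qquad\|\Sigma^{(\mu-1)/2}x\|\le1\ \text{ almost surely}.
\]
Put $\nu=2r+1/\alpha$. For $\mu<\nu<1$, Theorem~1 of~\cite{prb} states that averaged SGD with $\Theta(n^{1/\nu})$ iterations has expected excess risk $O(n^{-2r/\nu})$, independently of $d$. Their analysis gives the same rate for averaged gradient descent, which only makes sequential passes.

\begin{thm}\label{thm:hard}
Let $1/\alpha\le\mu<\nu<1$ and $\varepsilon\in(0,1)$, and put $\omega=c\varepsilon$ for a small universal constant $c$. For all $n$ and $p$ such that $t=np$ is large enough, there is a dimension $d\le t$ in which every algorithm with $d^{2-\varepsilon}$ bits and $p$ sequential passes over $n$ i.i.d.\ observations satisfies
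\[
\sup_{\mathcal P_d(\alpha,r,\mu)}\ \E F(\hat\theta)-F(\theta_*)\ \ge\ c'\,\big(t\log^2t\big)^{-2r\frac{\alpha+2\omega}{\mu\alpha+\omega}} .
\]
Here $c'>0$ and the threshold on $t$ depend only on $\alpha,r,\mu,\varepsilon$.
\end{thm}

\subsection{The necessary number of passes}

By Theorem~\ref{thm:hard}, a method that attains the rate $n^{-2r/\nu}$ in every dimension, with $d^{2-\varepsilon}$ bits and $p(n)$ passes, must have
\[
p(n)\ge n^{\beta-o(1)},\qquad
\beta=\frac{\omega(1-2\nu)-\alpha(\nu-\mu)}{\nu(\alpha+2\omega)} .
\]
Whenever $2r+1/\alpha<1/2$, the exponent $\beta$ is positive for all $\mu$ in an interval just below $\nu$. On these classes, SGD with multiple passes attains its rate with a few vectors of memory, while every algorithm with $d^{2-\varepsilon}$ bits and $n^{o(1)}$ sequential passes misses this rate by a power of $n$.

\section{Conclusion}

We have shown that accelerated first-order methods read a nearly optimal number of observations among all algorithms with limited memory, even when data can be revisited adaptively. On part of the hard region, this forces a number of passes that grows polynomially with the sample size.

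Several questions are not settled here. (a) We do not treat \emph{exact} random access to single observations. A polynomial bound in that model would go well beyond the known lower bounds for branching programs~\cite{bssv}. (b) The condition number is limited to a small power of $d$, so the exponent $\beta$ is small, and we do not claim that it is sharp. (c) Theorem~\ref{thm:hard} gives no separation when $1/2\le\nu<1$. (d) Our inputs are not Gaussian, and our bounds concern linear predictors only.

\begin{thebibliography}{99}\small
\bibitem{prb} L. Pillaud-Vivien, A. Rudi, F. Bach. Statistical optimality of stochastic gradient descent on hard learning problems through multiple passes. NeurIPS, 2018.
\bibitem{db} A. Dieuleveut, F. Bach. Nonparametric stochastic approximation with large step-sizes. Annals of Statistics, 2016.
\bibitem{lr} J. Lin, L. Rosasco. Optimal rates for multi-pass stochastic gradient methods. JMLR, 2017.
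\bibitem{lwb} L. Lin, J. Wu, P. Bartlett. Improved scaling laws in linear regression via data reuse. arXiv:2506.08415.
\bibitem{yan} T. Yan, H. Wen, B. Li, K. Luo, W. Chen, K. Lyu. Larger datasets can be repeated more. arXiv:2511.13421.
\bibitem{ny} A. Nemirovski, D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{ws} B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
\bibitem{bhsw} M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
\bibitem{dem} M. Derezi\'nski, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
\bibitem{shamir} O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874.
\bibitem{raz} R. Raz. Fast learning requires good memory. FOCS, 2016.
\bibitem{ssv} V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. STOC, 2019.
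\bibitem{oai} OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.
\bibitem{dks} Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. COLT, 2019.
\bibitem{mssv} A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.
\bibitem{gpw} M. G\"o\"os, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS, 2017.
\bibitem{eldan} R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. GAFA, 2018.
\bibitem{cohen} M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS, 2015.
\bibitem{jain} P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, A. Sidford. Accelerating stochastic gradient descent for least squares regression. COLT, 2018.
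\bibitem{bssv} P. Beame, M. Saks, X. Sun, E. Vee. Time-space trade-off lower bounds for randomized computation of decision problems. JACM, 2003.
\bibitem{tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.
\bibitem{agz} G. Anderson, A. Guionnet, O. Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge, 2010.
\bibitem{bgl} D. Bakry, I. Gentil, M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\end{thebibliography}

\clearpage
\appendix
\noindent{\Large\bfseries Appendix}

\begin{itemize}
\item Section~\ref{sec:general} states a general result on noisy rows of a random rotation.
\item Sections~\ref{sec:split} and~\ref{sec:post} describe the posterior of the rotation.
\item Section~\ref{sec:speed} proves the general result.
\item Section~\ref{sec:thms} deduces the three theorems.
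\end{itemize}

\section{A general result for noisy rows of a rotation}\label{sec:general}

Let $A$ be uniform on $SO(k)$. A \emph{reader} is a deterministic procedure that works in $R$ rounds and writes on a blackboard. In each round it does one of two things, according to the content of the blackboard.
\begin{itemize}
\item It \emph{opens a batch}. It chooses $b$ row indices one after the other, adaptively and possibly with repetitions. For an index $i$ it receives $(\sqrt k/\eta)A_{i\cdot}+z$, with a fresh $z\sim\mathcal N(0,I_k)$. It writes the indices on the blackboard.
\item It \emph{rereads} a batch opened earlier, and receives the same vectors again.
\end{itemize}
It then writes $S$ bits, which are a function of the blackboard and of that batch.

\begin{prop}\label{prop:main}
There are constants $C_0,c_0$ with the following property. Let $L\ge C_0$ be an integer, $k\ge C_0$, $\eta\in(0,2]$ and $N=\eta^{-1}L\log k$, and assume
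\[
S\ge k,\qquad N^{C_0}S/k\le b\le k/N^{C_0},\qquad Rb\le c_0kL/\log L .
\]
Let $u$ be a fixed unit vector and $\hat v$ a unit vector determined by the final blackboard. Then $\E|\langle\hat v,A^qu\rangle|\le L^{-2}$ for $L\le q\le2L$.
\end{prop}

\paragraph{Stages and parameters.} Let $\delta\le1/4$ be a small constant, fixed in Lemma~\ref{lem:decay}. We group the rounds into $T$ \emph{stages} of $\lfloor\delta k/b\rfloor$ rounds, the last one possibly shorter. A stage involves at most $\delta k$ rows of $A$. A batch is \emph{active} in a stage if it is opened or reread in it. We set
\begin{gather*}
j=\lceil5\log_2L\rceil,\qquad \zeta=L^{-20},\qquad \epsilon=L^{-9},\qquad m=\lceil7\log k\rceil,\\
h=\frac1{2L(m+1)},\qquad\tau^2=kN^{-100},\qquad\lambda=kN^{-70}.
\end{gather*}
For $c_0$ small and $C_0$ large, $1+T(j+1)\le L$. We have $L,\log k,1/\eta\le N$, $1/h\le N^2$ and $k\ge N^{2C_0}$. Entropies, denoted by $H$, are in nats. The blackboard has entropy at most $H_0=R(S+b\log k)$, and
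\begin{equation}\label{eq:H}
\bar H:=3H_0\le k^2N^{2-C_0}.
\end{equation}

\section{Splitting the gradient of the log-likelihood}\label{sec:split}

\subsection{Local transcripts}

\begin{lemma}\label{lem:shift}
Let $G\sim\mathcal N(0,hI)$ be independent of a $\sigma$-field $\mathcal B$, and let $\pi$ take finitely many values. Then $\E\|\E[G\mid\mathcal B,\pi]\|^2\le2hH(\pi)$.
\end{lemma}
\begin{proof}
Work conditionally on $\mathcal B$. For an event $E$ of probability $p$ and any vector $v$, Jensen's inequality gives $\exp\langle v,\E[G|E]\rangle\le e^{h\|v\|^2/2}/p$. Taking $v=\E[G|E]/h$ gives $\|\E[G|E]\|^2\le2h\log(1/p)$. Average over the values of $\pi$, and use that conditioning reduces entropy.
\end{proof}

Let $\Sel_a\in\R^{b\times k}$ be the matrix that selects the rows of batch $a\le R$, with $\Sel_a=0$ for a batch not yet opened. We write the noise of batch $a$ as $Z^a_1$, where the $Z^a$ are independent standard Brownian motions in $\R^{b\times k}$, and put
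\[
Y^a_s=\frac{\sqrt k}{\eta}\Sel_aA+Z^a_s,\qquad 0\le s\le1 .
\]
We call $s$ the \emph{level}. A \emph{transcript} $\pi$ is a finitely valued random variable that determines the blackboard up to some round, and hence the current matrices $\Sel_a$. It is \emph{local above level $v$} if, for each of its values,
\[
\{\pi=\pi_0\}=\bigcap_a\big\{(Y^a_s)_{s\in[v,1]}\in\mathcal R_a(\pi_0)\big\},
\]
where $Y^a$ is formed with $\Sel_a(\pi_0)$. The blackboard is local above level $1$. Further rounds preserve locality, and change only the sets $\mathcal R_a$ of the batches that they read.

For $s<v$, let $f_a(s,y)$ be the probability that a Brownian motion started from $y$ at level $s$ belongs to $\mathcal R_a(\pi)$. It is a Gaussian convolution, so it is smooth and positive. Define the \emph{score}
\[
\Delta^a_s=\nabla_y\log f_a(s,Y^a_s)\in\R^{b\times k}.
\]
Given $(A,\pi)$, the paths are independent, and each is a Brownian motion conditioned on an event about its levels in $[v,1]$. We use three standard facts on such processes (Doob transforms), for $s<v$.
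\begin{itemize}
\item[(i)] Given $A$, $\pi$ and all paths up to level $s$, the law of $(Y^a_{s'})_{s'\ge s}$ depends only on $(\pi,Y^a_s)$.
\item[(ii)] Given $(A,\pi)$, the process $\Delta^a_s$ is a martingale, and $\Delta^a_s=\E[Y^a_v-Y^a_s\mid\pi,Y^a_s]/(v-s)$. This is Gaussian integration by parts.
\item[(iii)] Given $(A,\pi)$, we have $dY^a_s=\Delta^a_s\,ds+dW^a_s$, where the $W^a$ are independent standard Brownian motions in the filtration of the paths.
\end{itemize}
By (i), (ii) and Lemma~\ref{lem:shift}, applied to all batches together,
\begin{equation}\label{eq:fisher}
\E\sum_a\|\Delta^a_s\|_F^2\le\frac{2H(\pi)}{v-s}.
\end{equation}

\subsection{One refinement}

Fix a stage. A \emph{splitting at level $s$} is a decomposition
\[
\Delta^a_s=K^a+D^a+E^a
\]
for each active batch, in which the three terms are functions of $(\pi,Y^a_s)$ and the columns of $K^a$ lie in a subspace $C_a\subset\R^b$ determined by $\pi$. Its \emph{width} is an almost sure bound on $\max_a\|D^a\|$. Its \emph{energy} is $\En=\E\sum_{a\text{ active}}\|E^a\|_F^2$. By (ii), conditional expectation \emph{carries} a splitting to any lower level. This keeps the subspaces and increases neither the width nor the energy.

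\begin{lemma}\label{lem:step}
Consider a splitting at level $s\ge h$ with energy $\En\ge1$. One can extend $\pi$ to a transcript $\pi'$, local above level $s$, which has a splitting at level $s-h$ with energy at most $\frac34\En$. Only the sets $\mathcal R_a$ of active batches change. The width grows by at most $\tau$, the quantity $\E\sum_a\dim C_a$ by at most $4\En/\tau^2$, and the entropy by at most $Cb\En/\tau^2$.
\end{lemma}
\begin{proof}
All sums are over active batches. Let $K^a_{s'},D^a_{s'},E^a_{s'}$ be the splitting carried to level $s'\in[s-h,s]$. If its energy at level $s-h$ is at most $\frac34\En$, take $\pi'=\pi$. Otherwise, by orthogonality of martingale increments,
\begin{equation}\label{eq:flat}
\E\sum_a\|E^a_s-E^a_{s'}\|_F^2\le\En/4\qquad\text{for all }s'\in[s-h,s].
\end{equation}

\emph{The announcement.} Fix a $\frac12$-net of the unit sphere of $\R^b$ with at most $5^b$ points. Start from $C'_a=\{0\}$. While $\|P_{C_a'^\perp}E^a_s\|>\tau$, some point $w$ of the net has $\|w^\top P_{C_a'^\perp}E^a_s\|>\tau/2$, and we add the first such point to $C'_a$. Each addition lowers $\|P_{C_a'^\perp}E^a_s\|_F^2$ by at least $\tau^2/4$. Let $\xi$ be the set of all chosen pairs $(a,w)$, and let $\pi'=(\pi,\xi)$. The choices of batch $a$ depend only on $(\pi,Y^a_s)$, so $\pi'$ is local above level $s$.

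The expected size of $\xi$ is at most $x=4\En/\tau^2\ge1/k$. It is a subset of a fixed set of size $U\le R5^b$, where $R\le k^2$. By subadditivity, its entropy is at most $x\log(eU/x)$ if $x\le U$, and at most $x$ otherwise. Since $b\ge\log k$, we get $H(\xi)\le Cb\En/\tau^2$.

\emph{The new splitting.} Denote averages over $[s-h,s]$ by bars, and let $G^a=W^a_s-W^a_{s-h}$. By (iii),
\[
\frac{Y^a_s-Y^a_{s-h}}h=\big(\bar K^a+P_{C'_a}E^a_s\big)+\big(\bar D^a+P_{C_a'^\perp}E^a_s\big)+\Big(\bar E^a-E^a_s+\frac{G^a}h\Big).
\]
Take the conditional expectation given $A$, $\pi'$ and all paths up to level $s-h$. By (i) and (ii) for $\pi'$, the left side becomes the score of $\pi'$, and each bracket becomes a function of $(\pi',Y^a_{s-h})$. The first has its columns in $C_a+C'_a$. The norm of the second is at most the old width plus $\tau$. The vector $(G^a)_a$ is $\mathcal N(0,hI)$ and is independent of $A$, $\pi$ and the paths up to level $s-h$. By~\eqref{eq:flat} and Lemma~\ref{lem:shift}, the new energy is therefore at most
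\[
\frac\En2+\frac{4H(\xi)}h\le\Big(\frac12+\frac{Cb}{h\tau^2}\Big)\En\le\frac34\En .\qedhere
\]
\end{proof}

\subsection{Refining every stage}

\begin{lemma}\label{lem:refine}
There are transcripts $\pi_1,\dots,\pi_T$, local above level $1/2$, such that $\pi_\sigma$ determines $\pi_{\sigma-1}$ and the blackboard after stage $\sigma$, and the following hold.
\begin{itemize}
\item[(a)] From $\pi_{\sigma-1}$ to $\pi_\sigma$, only the sets $\mathcal R_a$ of batches active in stage $\sigma$ change.
\item[(b)] The transcript $\pi_\sigma$ determines subspaces $C_a$, unchanged for inactive batches, with $\E\sum_a\dim C_a\le32L\bar H/(h\tau^2)$.
\item[(c)] The scores of $\pi_\sigma$ satisfy $P_{C_a^\perp}\Delta^a_0=D^a+E^a$, where $D^a$ is a function of $(\pi_\sigma,\Sel_aA)$ and
\[
\|D^a\|\le m\tau,\qquad\E\sum_a\|E^a\|_F^2\le L,\qquad\E\sum_a\|D^a\|_F^2\le8\bar H+2L .
\]
\end{itemize}
\end{lemma}
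\begin{proof}
Append to the previous transcript what is written during stage $\sigma$. The result $\pi$ is local above level $v=1-(\sigma-1)(m+1)h$. For the active batches, start at level $v-h$ with $C_a=\{0\}$, $K^a=D^a=0$ and $E^a=\Delta^a_{v-h}$. By~\eqref{eq:fisher}, the energy is $\En_0\le2H(\pi)/h$. Go down $m$ times by $h$, using Lemma~\ref{lem:step} while the energy is at least $1$ and carrying the splitting afterwards. Call the final transcript $\pi_\sigma$, and carry its splitting to level $0$.

The energies to which Lemma~\ref{lem:step} is applied sum to at most $4\En_0$. The entropy added in the stage is thus at most $CbH(\pi)/(h\tau^2)\le H(\pi)/L$. By induction, all entropies are at most $(1+1/L)^LH_0\le\bar H$. Hence $\En_0\le k^2$ by~\eqref{eq:H}, and the final energy is at most $1$ because $(3/4)^mk^2\le1$. The subspaces of the stage have expected total dimension at most $16\En_0/\tau^2$.

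An inactive batch keeps its score, and we keep its previous splitting. An unopened batch has score zero. Summing over at most $L$ stages gives (b) and the bound on the $E^a$. Finally, multiply each splitting on the left by $P_{C_a^\perp}$, which removes $K^a$. The last bound in (c) follows from $D^a=P_{C_a^\perp}\Delta^a_0-E^a$ and from~\eqref{eq:fisher} with $v=1/2$.
\end{proof}

\section{The posterior of the rotation}\label{sec:post}

\subsection{Revealing a small subspace}

\emph{Mark} each batch with probability $\varrho=L^{-21}$, independently of everything else. Call a row index \emph{heavy} if it occurs more than $L^{21}$ times in the index lists of the opened batches. After stage $\sigma$, with the objects of Lemma~\ref{lem:refine}, define two subspaces of $\R^k$.
\begin{itemize}
\item $\U_\sigma$ is spanned by $\U_{\sigma-1}$, the spaces $\Sel_a^\top C_a$, and the basis vectors $e_i$ such that $i$ is heavy or occurs in a marked batch.
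\item $\V_\sigma$ is spanned by $\V_{\sigma-1}$ and the eigenvectors, with eigenvalue above $\lambda$, of the matrix $\hat J=\varrho^{-1}\sum_{a\text{ marked}}(D^a)^\top D^a$.
\end{itemize}
We start from $\U_0=\V_0=\{0\}$. Put $\K_\sigma=A^\top\U_\sigma+\V_\sigma$. Let $\F_\sigma$ be generated by $\pi_\sigma$, the marks, the restriction of $A^\top$ to $\U_\sigma$ and the restriction of $A$ to $\V_\sigma$. The likelihood of the observed value of $\pi_\sigma$ is
\[
\Phi_\sigma(A)=\prod_af_a\Big(0,\frac{\sqrt k}\eta\Sel_aA\Big).
\]

Let $\mathrm{Unif}_\K$ be the uniform law on the rotations that agree with $A$ on $\K$. For fixed values of $\pi_\sigma$ and of the marks, $\U_\sigma$ is fixed, and $\V_\sigma$ is determined by the restriction of $A^\top$ to $\U_\sigma$. So $\F_\sigma$ results from two successive sets of linear queries to $A$. By invariance of the uniform law and Bayes' formula,
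\begin{equation}\label{eq:post}
\text{given $\F_\sigma$, the law of $A$ is proportional to }\Phi_\sigma\cdot\mathrm{Unif}_{\K_\sigma}.
\end{equation}

We also need to look one stage ahead. Let $I$ be the set of row indices of the batches active in stage $\sigma+1$, and let $\R^I$ be the span of the $e_i$, $i\in I$. Let $\F^+_\sigma$ be generated by $\F_\sigma$, $\pi_{\sigma+1}$ and the exact rows of $A$ indexed by $I$. Put $\K^+_\sigma=\K_\sigma+A^\top\R^I$. By Lemma~\ref{lem:refine}(a), the ratio $\Phi_{\sigma+1}/\Phi_\sigma$ depends on $A$ only through these rows. Hence
\begin{equation}\label{eq:post+}
\text{given $\F^+_\sigma$, the law of $A$ is proportional to }\Phi_\sigma\cdot\mathrm{Unif}_{\K^+_\sigma}.
\end{equation}
Since $\U_{\sigma+1}\subset\U_\sigma+\R^I$, the subspace $\K_{\sigma+1}$ is $\F^+_\sigma$-measurable.

\begin{lemma}\label{lem:grad}
Let $P$ and $Q$ be the projectors on $\K_\sigma^\perp$ and $(A\K_\sigma)^\perp$. Then
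\[
\E\dim\K_\sigma\le3\zeta k,\qquad\E\|Q\,\nabla\log\Phi_\sigma(A)\,P\|\le\zeta k/\log k .
\]
\end{lemma}
\begin{proof}
Since $Rb\le kL$, there are at most $\zeta k$ heavy indices, and on average at most $\zeta k$ indices in marked batches. Let $J=\sum_a(D^a)^\top D^a$. We have $\E\tr\hat J=\E\tr J$. By Lemma~\ref{lem:refine} and~\eqref{eq:H}, the remaining contributions to $\E\dim\K_\sigma$ total at most
\[
L\Big(\frac{32L\bar H}{h\tau^2}+\frac{8\bar H+2L}{\lambda}\Big)\le\zeta k .
\]

Next, $\nabla\log\Phi_\sigma(A)=(\sqrt k/\eta)\sum_a\Sel_a^\top\Delta^a_0$. The projector $Q$ vanishes on $\U_\sigma$, so $Q\Sel_a^\top\Delta^a_0=Q\Sel_a^\top(D^a+E^a)$. The matrix $\sum_a\Sel_a^\top\Sel_a$ is diagonal and counts the occurrences of each index. As $Q$ vanishes on heavy coordinates, $\|Q[\Sel_1^\top\cdots\Sel_R^\top]\|^2\le L^{21}$. Therefore
\begin{equation}\label{eq:grad}
\|Q\nabla\log\Phi_\sigma(A)P\|\le\frac{\sqrt{kL^{21}}}\eta\Big(\|PJP\|^{1/2}+\Big(\sum_a\|E^a\|_F^2\Big)^{1/2}\Big).
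\end{equation}

We use the matrix Bernstein inequality~\cite{tropp}: if $X_a$ are independent centered symmetric $k\times k$ matrices with $\|X_a\|\le B$ and $\|\sum_a\E X_a^2\|\le B$, then $\lambda_{\max}(\sum_aX_a)\ge1/2$ has probability at most $ke^{-c/B}$. Condition on $(A,\pi_\sigma)$, so that only the marks are random. The matrix $(J+\lambda I)^{-1/2}(J-\hat J)(J+\lambda I)^{-1/2}$ is such a sum, with $B=(m\tau)^2/(\varrho\lambda)\le N^{-6}$. So $J\preccurlyeq2\hat J+\lambda I$ with probability at least $1-k^{-2}$. In that case $\|PJP\|\le3\lambda$, because $P$ vanishes on $\V_\sigma$. In all cases $\|J\|\le R(m\tau)^2\le k^2\lambda$. Thus $\E\|PJP\|\le4\lambda$, and the expectation of~\eqref{eq:grad} is at most
\[
\sqrt k\,N^{11.5}\big(2\sqrt\lambda+\sqrt L\big)\le3kN^{-23.5}\le\zeta k/\log k.\qedhere
\]
\end{proof}

\subsection{Comparison with the uniform law}

In the next two lemmas, $(\F,\K)$ denotes either $(\F_\sigma,\K_\sigma)$ or $(\F^+_\sigma,\K^+_\sigma)$.

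\begin{lemma}\label{lem:compare}
Let $g:SO(k)\to[0,1]$ be an $\F$-measurable random function which is $\ell$-Lipschitz for the operator norm, with $\ell\ge1$. Then
\[
\E g(A)\le\E\Big[\mathbf 1_{\dim\K\le k/2}\int g\,d\mathrm{Unif}_\K\Big]+C\zeta\ell .
\]
\end{lemma}
\begin{proof}
The event $\dim\K>k/2$ implies $\dim\K_\sigma>k/4$, which has probability at most $12\zeta$. Outside this event, condition on $\F$. The rotations that agree with $A$ on $\K$ form a coset of $SO(k')$, with $k'\ge k/2$. Give it the Frobenius metric, and let $g_s$ be the solution of the heat equation started from $g$.

The function $g_s$ is an average of translates of $g$, so it is $\ell$-Lipschitz for the operator norm. Its derivative along a tangent vector $\Gamma$ is thus at most $\ell\|\Gamma\|$. Take for $\Gamma$ the Riemannian gradient of $\log\Phi_\sigma$. Up to multiplication by $A$, it is the antisymmetric part of $P_{\K^\perp}A^\top\nabla\log\Phi_\sigma(A)P_{\K^\perp}$. Since $\K\supset\K_\sigma$, we have $\|\Gamma\|\le\|Q\nabla\log\Phi_\sigma(A)P\|$. By~\eqref{eq:post} or~\eqref{eq:post+} and integration by parts,
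\[
\Big|\frac d{ds}\E[g_s(A)\mid\F]\Big|=\big|\E[\langle\Gamma,\nabla g_s(A)\rangle\mid\F]\big|\le\ell\,\E[\|\Gamma\|\mid\F].
\]
The Ricci curvature of $SO(k')$ is $(k'-2)/4$~\cite{agz}, so the Bakry--\'Emery estimate~\cite{bgl} gives $\|\nabla g_s\|_F\le\ell e^{-(k'-2)s/4}$. The diameter is at most $\pi\sqrt k$. At time $s=C(\log k)/k$, the function $g_s$ is therefore within $\ell/k$ of $\int g\,d\mathrm{Unif}_\K$ everywhere. Integrate up to this time and apply Lemma~\ref{lem:grad}.
\end{proof}

\begin{lemma}\label{lem:fresh}
Let the subspace $V$ and the vector $w$ be $\F$-measurable, with $\E\dim V\le3\zeta k$ and $\|w\|\le1$. Let $1\le q\le2L$.
\begin{itemize}
\item[(a)] If $w\perp\K$, then $\E\|P_VA^qw\|\le\epsilon$.
\item[(b)] With $B=AP_\K$ and $0\le i\le q$, we have $\E\|P_V(A^qw-A^{q-i}B^iw)\|\le i\epsilon$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) First let $A$ have law $\mathrm{Unif}_\K$, and let $v$ be a fixed unit vector. Expose $A^{-1}v,\dots,A^{-q}v$ in turn. Each step adds at most one unit vector $f_l$ to the subspace on which $A$ is known, and $f_l$ is uniform on the unit sphere of the complement of that subspace. The vector $A^{-q}v$ lies in the span of $\K$ and the $f_l$. As $w\perp\K$,
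\begin{equation}\label{eq:haar}
\E\langle v,A^qw\rangle^2\le\E\sum_l\langle f_l,w\rangle^2\le\frac q{k-\dim\K-q}.
\end{equation}
If $\dim\K\le k/2$, this is at most $8L/k$. Sum over an orthonormal basis of $V$ and apply Lemma~\ref{lem:compare} to $g(A)=\|P_VA^qw\|$, with $\ell=2L$. We get $\E g(A)\le\sqrt{24\zeta L}+C\zeta L\le\epsilon$.

(b) The operator $B$ is $\F$-measurable, and
\begin{equation}\label{eq:tele}
A^qw=A^{q-i}B^iw+\sum_{l=0}^{i-1}A^{q-l}P_{\K^\perp}B^lw .
\end{equation}
Apply (a) to each term of the sum.
\end{proof}

\section{Proof of Proposition~\ref{prop:main}}\label{sec:speed}

Write $B_\sigma=AP_{\K_\sigma}$ and $B_+=AP_{\K^+_\sigma}$. The next lemma says that one stage cannot follow an unexplored direction for $j$ steps.

\begin{lemma}\label{lem:decay}
Let $w\perp\K_\sigma$ be $\F_\sigma$-measurable, with $\|w\|\le1$. For $j\le q\le2L$, we have $\E\|P_{\K_{\sigma+1}}A^qw\|\le3L^{-5}$.
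\end{lemma}
\begin{proof}
For a set $I'$ of at most $\delta k$ indices, let $\W_{I'}$ be the projection of $\R^{I'}$ on $(A\K_\sigma)^\perp$. These subspaces are $\F_\sigma$-measurable. Put $\chi(A)=\max_{I'}\|P_{\W_{I'}}AP_{\W_{I'}}\|$.

Suppose first that $A$ has law $\mathrm{Unif}_{\K_\sigma}$ and $\dim\K_\sigma\le k/2$. For unit vectors $x,x'\in\W_{I'}$, the vector $A^\top x'$ is uniform on the sphere of $\K_\sigma^\perp$, so $\PP(|\langle x',Ax\rangle|>1/8)\le2e^{-k/256}$. Take a union bound over $I'$ and over pairs from a $\frac14$-net of the sphere of $\W_{I'}$. It gives
\[
\PP(\chi>1/4)\le2(81e/\delta)^{\delta k}e^{-k/256}\le e^{-ck},
\]
for $\delta$ small enough. This fixes $\delta$. Lemma~\ref{lem:compare}, applied to $(\chi-1/4)_+$, now shows that $\PP(\chi(A)>1/2)\le C\zeta$ under the true law.

Let $\W=\W_I$, where $I$ is the set of rows of stage $\sigma+1$. Then $A\K^+_\sigma$ is the orthogonal sum of $A\K_\sigma$ and $\W$, so $B_+=P_\W A+B_\sigma$. It follows that
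\[
B_+^jw=(P_\W A)^jw+\sum_{i=0}^{j-1}(P_\W A)^{j-1-i}B_\sigma B_+^iw .
\]
The first term has norm at most $\chi(A)^{j-1}$. In the sum, the term $i=0$ vanishes. For $i\ge1$, Lemma~\ref{lem:fresh}(b) for $\F^+_\sigma$ and then Lemma~\ref{lem:fresh}(a) for $\F_\sigma$ give
\[
\E\|B_\sigma B_+^iw\|=\E\|P_{\K_\sigma}B_+^iw\|\le\E\|P_{\K_\sigma}A^iw\|+i\epsilon\le(i+1)\epsilon .
\]
Hence $\E\|B_+^jw\|\le2^{1-j}+C\zeta+j^2\epsilon$. Since $\K_{\sigma+1}$ is $\F^+_\sigma$-measurable, Lemma~\ref{lem:fresh}(b) yields
\[
\E\|P_{\K_{\sigma+1}}A^qw\|\le\E\|B_+^jw\|+j\epsilon\le3L^{-5}.\qedhere
\]
\end{proof}

We can now conclude. Put $l_\sigma=1+\sigma(j+1)\le L$ and $\phi_\sigma=\E\|B_\sigma^{l_\sigma}u\|$, so that $\phi_0=0$. Let $q=l_\sigma+j$. Apply~\eqref{eq:tele} to $u$, with $B=B_\sigma$ and $i=l_\sigma$, and use Lemma~\ref{lem:decay} on each term of the sum. This gives
\[
\E\|P_{\K_{\sigma+1}}A^qu\|\le\phi_\sigma+3L^{-4}.
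\]
By Lemma~\ref{lem:fresh}(b) for $\F_{\sigma+1}$,
\[
\phi_{\sigma+1}=\E\|P_{\K_{\sigma+1}}B_{\sigma+1}^qu\|\le\E\|P_{\K_{\sigma+1}}A^qu\|+L\epsilon\le\phi_\sigma+4L^{-4}.
\]
Thus $\phi_T\le4L^{-3}$. The vector $\hat v$ is $\F_T$-measurable. For $L\le q\le2L$, Lemma~\ref{lem:fresh}(b) with $V=\R\hat v$ and $i=l_T$ gives $\E|\langle\hat v,A^qu\rangle|\le\phi_T+L\epsilon\le L^{-2}$. \qed

\section{Proofs of the main results}\label{sec:thms}

\subsection{The hard linear system}

Let $k=d-1$, $L=\lfloor\sqrt\kappa/2000\rfloor$ and $\gamma=1-1/L$. Let $A$ be uniform on $SO(k)$, and let $u$ be an independent uniform unit vector, known to the reader. Define
\[
M=I-\gamma A,\qquad\beta_0=\frac1{200\sqrt L},\qquad X=\begin{pmatrix}M&-u\\0&\beta_0\end{pmatrix}\in\R^{d\times d}.
\]
We always have $\|X\|\le4$ and $\|M^{-1}\|\le L$.

\begin{lemma}\label{lem:system}
Let $\hat\theta$ be the output of a reader satisfying the conditions of Proposition~\ref{prop:main}. With probability at least $1-4/L$, we have $\|X^{-1}\|\le300L$ and $\|X\hat\theta-e_d\|^2\ge0.99$.
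\end{lemma}
\begin{proof}
Write $\hat\theta=(v,\psi)$ with $\psi\in\R$, and let $\hat v$ be a unit vector of which $v$ is a multiple. Put
\[
\vartheta=M^{-1}u=\sum_{l\ge0}\gamma^lA^lu,\qquad w=\sum_{L\le q<2L}A^qu .
\]
By~\eqref{eq:haar} with $\K=\{0\}$, we have $\E\langle u,A^lu\rangle^2\le2l/k$ for $1\le l\le k/2$. The same bound is trivial for larger $l$. In each of $\|\vartheta\|^2$, $\|w\|^2$ and $\langle w,\vartheta\rangle$, the terms with unequal powers thus have an expected absolute sum of at most $CL^{5/2}/\sqrt k\le1/L$. By Proposition~\ref{prop:main}, $\E|\langle w,\hat v\rangle|\le1/L$. So, with probability at least $1-4/L$,
\[
\|\vartheta\|^2\le2L,\qquad\|w\|^2\le2L,\qquad\langle w,\vartheta\rangle\ge L\gamma^{2L}-1\ge L/10,\qquad|\langle w,\hat v\rangle|\le1 .
\]
Assume this. The last column of $X^{-1}$ is $(\vartheta,1)/\beta_0$, so $\|X^{-1}\|\le L+\sqrt{2L+1}/\beta_0\le300L$.

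We claim that $\|x\hat v-\vartheta\|\ge\sqrt L/20$ for all real $x$. If $|x|>2\sqrt{2L}$, this is the triangle inequality. Otherwise, the inner product with $w$ gives the lower bound $(L/10-2\sqrt{2L})/\sqrt{2L}$, which suffices for large $L$. Consequently $\|Mv-\psi u\|\ge\|v-\psi\vartheta\|/L\ge10\beta_0|\psi|$, and
\[
\|X\hat\theta-e_d\|^2\ge100(\beta_0\psi)^2+(1-\beta_0\psi)^2\ge100/101 .\qedhere
\]
\end{proof}

The lemma extends to readers that use randomness independent of $A$ and of the noise, by conditioning on it.

\subsection{Proof of Theorem~\ref{thm:noisy}}

The data are the rows of $X$, with label vector $e_d$. The last row and the last column of $X$ do not depend on $A$. A noisy read of any other row can be computed from a noisy row of $A$, with noise parameter $\eta\sqrt k/(\gamma\sqrt d)\in[\eta/2,2\eta]$, and independent randomness.

Cut the run into rounds of $b=\lceil\Lambda S/d\rceil$ reads. Each round opens a new batch and writes the final state of the algorithm. This is a reader with $Rb\le t+k$. It satisfies the conditions of Proposition~\ref{prop:main} when $C$ is large and $c$ is small. On the event of Lemma~\ref{lem:system}, the condition number of $X^\top X$ is at most $(1200L)^2\le\kappa$. Averaging gives a pair $(A,u)$ with the required properties. \qed

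\subsection{Proof of Theorem~\ref{thm:block}}

\emph{The distribution.} Let $\eta=L^{-2}$. Draw independently a uniform index $i\le k$, a uniform sign $y$, and $z\sim\mathcal N(0,I_k)$. Set
\[
\xi=(\sqrt k\,e_i,\ y),\qquad x=X^\top\xi+\eta\,(z,0).
\]
Since $\E\xi\xi^\top=I_d$, we have for $\theta=(v,\psi)$
\begin{equation}\label{eq:risk}
F(\theta)=\|X\theta-e_d\|^2+\eta^2\,v^\top\mathrm{Cov}(z)\,v .
\end{equation}

\emph{The reader.} Condition on the indices and signs of all observations, and on the seed. An observation can then be computed from a noisy row of $A$, with noise parameter $\eta/\gamma$. Let $b_0=\lceil\Lambda S/d\rceil$, and cut each block into pieces of length between $b_0$ and $2b_0$. Each piece, padded to length $2b_0$, is a batch. It is opened at its first visit and reread at later visits, and the state is written after each visit. If there is a single block shorter than $b_0$, the whole run is one round. In both cases $2b_0R\le2t+k$, and the conditions of Proposition~\ref{prop:main} hold. By Lemma~\ref{lem:system}, with probability at least $1-4/L$ we have $\|X^{-1}\|\le300L$ and $\|X\hat\theta-e_d\|^2\ge0.99$.

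\emph{Truncation.} It remains to obtain a member of $\mathcal D(d,\kappa)$. Let $\theta^0=(v^0,\psi^0)$ minimize~\eqref{eq:risk}, and let $r^0=e_d-X\theta^0$. Since $F(\theta^0)\le F(0)=1$, we have $\|r^0\|\le1$ and $\eta\|v^0\|\le1$. For a rotation $O$, replacing $(A,u)$ by $(OAO^\top,Ou)$ preserves its law and applies $O$ to the first $k$ coordinates of $r^0$. With probability $1-o(1)$, these coordinates are therefore all at most $(\log k)/\sqrt k$ in absolute value. Assume this, together with $\|X^{-1}\|\le300L$.

Condition $z$ on the symmetric event
\[
\|z\|\le2\sqrt k,\qquad|\langle v^0,z\rangle|\le\|v^0\|\log k .
\]
Its complement has probability smaller than any power of $1/k$. The algorithm meets at most $t\le k^2$ observations, so the law of its output changes by $o(1)$ in total variation. Formula~\eqref{eq:risk} remains valid, and $\mathrm{Cov}(z)$ and the minimizer change by less than any power of $1/k$. We now have
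\[
|y-\langle\theta_*,x\rangle|\le|\langle r^0,\xi\rangle|+\eta|\langle v^0,z\rangle|+o(1)\le3\log d .
\]
Since $\Sigma=X^\top X+\eta^2\,\mathrm{diag}(\mathrm{Cov}(z),0)$, we also have
\[
\|\Sigma^{-1/2}x\|\le\|\xi\|+\|\mathrm{Cov}(z)^{-1/2}z\|\le4\sqrt d,\qquad(300L)^{-2}I\preccurlyeq\Sigma\preccurlyeq17I .
\]
Finally, $F(\theta_*)\le F(X^{-1}e_d)\le2\eta^2(300L)^2\le0.01$. Carrying out the whole argument with $x/\sqrt{17}$ in place of $x$ gives a distribution in $\mathcal D(d,\kappa)$. Averaging over $(A,u)$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

Let $d$ be the smallest integer with $d^{\mu\alpha+\omega}\ge t\log^2t$. For large $t$ we have $d\le t$. Put
\[
\kappa=d^{2\omega},\qquad q=d^{1-\mu\alpha}\le1,\qquad\lambda_1=16^{-1/\mu}d^{-\alpha},\qquad\Delta=(\lambda_1/\kappa)^{2r}.
\]
Given $\rho\in\mathcal D(d,\kappa)$, let $\tilde\rho$ be the law of the pair $(\tilde x,\tilde y)$ equal to $(\sqrt{\lambda_1/q}\,x,\sqrt{\Delta/q}\,y)$ with probability $q$, and to $(0,0)$ otherwise. Its covariance satisfies $(\lambda_1/\kappa)I\preccurlyeq\tilde\Sigma\preccurlyeq\lambda_1I$. Hence
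\begin{gather*}
\tr\tilde\Sigma^{1/\alpha}\le d\lambda_1^{1/\alpha}\le1,\qquad
\|\tilde x\|^2\le\|\tilde\Sigma^{(\mu-1)/2}\tilde x\|^2\le16\lambda_1^\mu d/q=1,\\
\|\tilde\Sigma^{1/2-r}\tilde\theta_*\|^2\le(\lambda_1/\kappa)^{-2r}\,\E\tilde y^2=1 .
\end{gather*}
Since $\Delta/q\le d^{-\alpha(\nu-\mu)}$, the labels and the residuals are at most $1$ for large $d$. Thus $\tilde\rho\in\mathcal P_d(\alpha,r,\mu)$, and its risk is $\tilde F(\theta)=\Delta\,F(\sqrt{\lambda_1/\Delta}\,\theta)$.

A $p$-pass algorithm for $\tilde\rho$ yields a $p$-pass algorithm on $n_1=\lfloor10qn\rfloor$ observations from $\rho$, with the same memory. Its seed selects each of the $n$ positions with probability $q$. It places the rescaled observations at these positions and zeros elsewhere, and it rescales the output. It gives up if more than $n_1$ positions are selected, which has probability at most $0.1$.

This algorithm makes at most $10qt\le10d\sqrt\kappa/\log^2t$ reads. If the constant in $\omega=c\varepsilon$ is small enough, then $(\kappa\log d)^{2C}\le d^\varepsilon$ for large $t$, and Theorem~\ref{thm:block} applies with a single block. It provides $\rho$ such that $\tilde F(\hat\theta)-\tilde F(\tilde\theta_*)\ge0.98\Delta$ with probability at least $0.8$. Since $\Delta$ is a constant multiple of $d^{-2r(\alpha+2\omega)}$, the theorem follows. \qed

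\end{document}
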